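# Cohesion, Drift, and Balance: Strong Linear Cohesion Sorts an Ideological Line into at Most Three Camps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Allmis (2024), agents on an ideological line choose intervals of tolerable types, and mutual tolerance makes them allies. An agent's cohesion in a dispute is the number of her allies who also oppose her opponent. We study myopic adjustment, one agent at a time, when benefits are linear in cohesion and noise can override all other payoffs. We prove that sufficiently effective cohesion sorts any society of at least four agents into at most three camps, from every initial network. This happens almost surely under bounded noise. Under logit noise, its long-run probability tends to one as cohesion becomes more effective. We also determine all long-run outcomes. Society splits at the median, or the two ends unite against the middle, or it forms three nested camps of which the outermost is the smallest.

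**Keywords:** Signed networks, Structural balance, Cohesion, Tolerance, Better-reply dynamics

**JEL Classification Numbers:** C73, D74, D85

## 1 Introduction

Political conflict often settles into a few camps whose members support each other and oppose everybody else. Nobody designs these camps. Parties, factions and interest groups revise their positions one at a time, each alliance needs the consent of both sides, and ideology limits whom an agent can accept. Does adjustment of this kind produce camps, and if so, which ones?

Allmis (2024) proposes a model in which this question can be posed. Agents choose an interval of ideologies to tolerate. Those who tolerate each other are *allies*, and all other pairs are *opponents*. An agent does better in a dispute when more of her allies also oppose her opponent, which Allmis calls *cohesion*. His central claim is that the bilateral equilibrium consists of two cliques when cohesion is effective enough. That claim is static, and it concerns *ordered* networks, in which tolerance intervals shift to the right with ideology.

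We ask whether agents can find their way to camps on their own. We take benefits to be linear in cohesion and allow any initial network, ordered or not. Each period one agent tries out a new strategy and compares it, with some noise, to her current one. When cohesion is effective enough, the long-run network takes one of three forms:

1. Society splits at the median.
2. The two ends of the spectrum form one camp against the middle.
3. There are three nested camps: the extremes, the two wings, and the center. The wings form the largest camp and the extremes the smallest.

We determine exactly which camp sizes can occur. The list does not depend on the distribution of ideologies, the cost of tolerance or the contest technology. In particular, unless the two most extreme agents end up as allies, society divides at its median.

Two forces drive the result. The first is *drift*. Tolerating someone who does not reciprocate leaves the network unchanged, so noise keeps creating open offers of alliance. The second is *imitation*. If two allies face the same offers, at least one of them can copy the other's alliances without losing cohesion.

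The difficulty is that tolerance comes in intervals. To reach a distant ally, an agent must tolerate everyone on the way. Those agents cannot make her an open offer, because their offer would be accepted at once, and they may not want her. They can thus veto imitation, and there are networks with a veto between every two neighboring allies. The heart of the paper is a proof that these vetoes cannot all be in the interest of the agents who cast them.

The tendency of signed networks to form camps is the subject of structural balance theory (Heider, 1946; Cartwright and Harary, 1956; Davis, 1967), recently surveyed by Vaccario et al. (2026). A central obstacle for dynamic versions of the theory is that local improvement can stop at unbalanced *jammed states* (Antal et al., 2005; Marvel et al., 2009). Chatterjee et al. (2022) show that there are super-exponentially many of them. They obtain convergence with a rule that also makes changes that worsen balance. Marvel et al. (2011) and Mei et al. (2020) prove convergence for prescribed rules of updating appraisals.

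The closest results are game-theoretic. Hiller (2017) shows that Nash equilibria of a contest game consist of camps, but does not study adjustment. In van de Rijt (2011), balance arises when agents can change many ties at once, for instance by copying another agent, and sometimes act against their own interest. In Malekzadeh et al. (2011), best responses lead to balance, but agents set their ties without consent. Cisneros-Velarde and Bullo (2019) let pairs decide jointly. Convergence to camps is then guaranteed for up to five agents, and unbalanced equilibria exist in larger societies. These papers use other payoffs, so our theorem does not contain theirs. To our knowledge, it is the first to give convergence from every initial network when agents are self-interested, alliances need consent, and ideology restricts the choice of partners.

We borrow several ideas. The imitation step is a version of the symmetrization of Zykov (1949), and it is related to van de Rijt's copying rule. Proving convergence by constructing one path from each state follows Young (1993) and Friedman and Mezzetti (2001). Payoff-neutral changes are central in Binmore and Samuelson (1999) and, for networks, in Bala and Goyal (2000). Tolerance as a basis for linking also appears in Genicot (2022). Networks of mutual tolerance on a line are the max point-tolerance graphs of Catanzaro et al. (2017), whose crossing property we use.

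Section 2 sets out the model. Section 3 characterizes the long-run networks, and Section 4 establishes convergence. Section 5 turns to alliances of extremists. Section 6 discusses the assumptions, and Section 7 concludes. Proofs are collected in the appendices. They do not rely on any result of Allmis (2024).

## 2 The model

**Players:** The players are $N=\{1,\dots,n\}$, with $n\ge4$ and ideologies $\theta_1<\dots<\theta_n$ in $[0,1]$.

**Strategies:** Player $i$ chooses an interval $[\underline t_i,\bar t_i]\subseteq[0,1]$ containing $\theta_i$, and an effort $x_i\in(0,\bar x]$. The players she tolerates form an interval of integers $t_i=[l_i,r_i]$ containing $i$. We call $t=(t_1,\dots,t_n)$ a *profile*. The restriction to positive and bounded efforts is ours.

**Network formation:** Players $i$ and $j$ are *allies*, written $i\sim j$, if each tolerates the other. Otherwise they are *opponents*. Let $N_i$ be the set of $i$'s allies and $E_i=N\setminus N_i$ the set of her opponents. As in Allmis (2024), each player is her own ally.

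**Network definitions:** Players $i$ and $j$ are *twins* if $N_i=N_j$. A *component* is a connected component of the graph of alliances. A network is *segregated* if every component is a clique, in which case we call the components *camps*. This is structural balance in the sense of Davis (1967).

The *hull* of a set of players is the smallest interval containing it. A profile is *tight* if each $t_i$ is the hull of $N_i$. A network is *ordered* if $l_i$ and $r_i$ are nondecreasing in $i$ in its tight profile.

**Benefits:** The cohesion of $i$ against an opponent $j$ is $\lambda_{ij}=|N_i\cap E_j|$. Her total cohesion and her utility are

$$
\Lambda_i=\sum_{j\in E_i}\lambda_{ij},\qquad u_i=\beta\Lambda_i+v_i. \tag{1}
$$

Here $\beta>0$ is the effectiveness of cohesion. The term $v_i$ is an arbitrary function of all strategies, subject to one condition: any two of its values differ by at most a constant $D>0$.

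This covers Allmis's parametric model, in which cohesion contributes $\beta\lambda_{ij}^\alpha$ to each dispute, for $\alpha=1$. In its ratio form,

$$
v_i=\sum_{j\in E_i}\Big(\frac{\lambda_i^\phi}{\lambda_i^\phi+\lambda_j^\phi}-\frac12\Big)-cx_i-\tau\big[(\theta_i-\underline t_i)^2+(\bar t_i-\theta_i)^2\big],
$$

where $\lambda_i$ is the strength that $i$ derives from efforts. One can take $D=n-1+c\bar x+\tau$. The difference form and player-specific tolerance costs are covered in the same way.

**Moves:** A *move* is a change of interval by one player that does not lower her own total cohesion. A move is *neutral* if it leaves the network unchanged. A profile can be *reached* from another if a finite sequence of moves leads to it. An *absorbing set* is a minimal nonempty set of profiles that no move leaves. Section 4 shows that these sets govern the long run of the full game.

## 3 Long-run characterization

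Our first result says that no society is trapped away from segregation.

**Lemma 1.** *From every profile, a segregated network can be reached. It can be chosen so that any two consecutive players who are twins at the start are twins at the end.*

The proof groups the members of a component into blocs of neighboring twins. Drift and imitation merge two neighboring allied blocs unless a third bloc vetoes the merger. Suppose the veto comes from the right. The vetoing bloc shares all the opponents that the refused bloc has on its left. So the refusal pays only if the refused bloc has more opponents on its right than on its left. If no merger were possible and every veto paid, we could pass back and forth between blocs refused from the right and from the left, finding more opponents on one side at each step. This cannot go on forever.

The next question is which segregated networks last.

**Definition 1.** Cut $N$ into nonempty intervals, listed from left to right.

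- A *split* has two intervals, which are its two camps. It is a *median split* if their sizes differ by at most one.
- *Two rings* have intervals $A_L,B,A_R$ and camps $A=A_L\cup A_R$ and $B$.
- *Three rings* have intervals $A_L,B_L,Z,B_R,A_R$ and camps $A=A_L\cup A_R$, $B=B_L\cup B_R$ and $Z$.

Lower-case letters denote sizes, so that $a=a_L+a_R$.

**Lemma 2.** *From every segregated network one can reach, by merging camps, the complete network, a split, two rings, or three rings with $b>z>a$.*

A camp turns down a merger only if it outnumbers all third parties together. At most two camps can be in this position. A third camp survives only if it surrounds both of them.

In three rings, everybody tolerates the center, so a centrist has many options. Three options on each side matter. She can add $A_L\cup B_L$ to her allies. If she is the leftmost centrist, she can also leave the center for $B_L$, or for $A_L\cup B_L$. Her total cohesion is then, respectively,

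$$
\begin{aligned}
F_1&=a_R(z+b_L)+b_R(z+a_L),\\
F_2&=(a+z-1)(1+b_L)+b_R,\\
F_3&=(z-1)(1+a_L+b_L)+a_R(1+b_L)+b_R(1+a_L).
\end{aligned}
$$

We say that *the center holds* if

$$
\max\{F_1,F_2,F_3\}<z(a+b) \tag{2}
$$

and the same is true with $L$ and $R$ exchanged.

**Theorem 1.** *Let $n\ge4$ and let cohesion be linear, as in (1). The absorbing sets are exactly the following:*

*(i) the set of all profiles whose network is a median split;*

*(ii) each single tight profile whose network is two rings with $b\ge2$;*

*(iii) each single tight profile whose network is three rings with $b>z>a$ in which the center holds.*

The theorem rules out both jammed states and endless realignment. The network is constant on every absorbing set, with one exception. When $n$ is odd, the median player in (i) keeps changing sides.

## 4 Adjustment and polarization

We now return to the full utility $u_i$. Each period, one player and a trial strategy for her are drawn. Whatever the history, each pair consisting of a player $i$ and an interval of players containing $i$ is drawn with probability at least $\rho>0$. Trial efforts and the exact bounds $\underline t_i,\bar t_i$ may be drawn in any way.

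The player adopts the trial strategy with probability $\pi(\Delta u_i)$, where $\Delta u_i$ is her gain from doing so. We assume that $\pi$ is nondecreasing and that $\pi(-D)>0$. Noise can therefore override the payoffs that do not come from cohesion, however rarely.

**Theorem 2.** *Let $n\ge4$, let utility be given by (1), and let $\pi(-D)>0$. Let $\mathcal S$ be the set of profiles listed in Theorem 1, and let $t^k$ be the profile in period $k$. There is a constant $\Gamma$, depending only on $n$, $\rho$ and $\pi(-D)$, such that for all initial strategies*

$$
\limsup_{k\to\infty}\ \Pr(t^k\notin\mathcal S)\le\Gamma\,\pi(D-\beta).
$$

*If $\pi(D-\beta)=0$, then almost surely the process enters one of the absorbing sets in finite time and never leaves it.*

For example, suppose a player switches when her gain plus a shock is positive, and the shock is uniform on $[-2D,2D]$. Then society almost surely ends up in at most three camps whenever $\beta\ge3D$. Under the logit rule $\pi(y)=1/(1+e^{-\eta y})$, with any fixed precision $\eta>0$, the long-run probability of all other networks is $O(e^{-\eta\beta})$.

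The median split is the only ordered network in the list. It places the two central players in opposite camps even if their ideologies almost coincide. It also gives every player the highest total cohesion available in any network, since $\Lambda_i\le|N_i||E_i|\le\lfloor n^2/4\rfloor$.

## 5 The alliance of extremists

Allmis (2024) sketches an alliance between the two extremes under the assumption that extremists find tolerance especially cheap. He leaves the characterization of such unordered structures open. For linear and sufficiently effective cohesion, Theorem 1 identifies all those that last, and no assumption on flexibility is needed.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(i) In every absorbing set, either players $1$ and $n$ are allies or the network is a median split.*

*(ii) Let $\beta>D$. At each profile in Theorem 1(ii) and (iii), a player who changes the set of players she tolerates is strictly worse off, whatever effort she chooses.*

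*(iii) The center holds whenever $b>z>a$, $a_L=a_R$ and $b_L=b_R$.*

An alliance of extremists lasts because it shuts down drift. Its members tolerate everyone in order to reach each other. No moderate can then make them an open offer, so an extremist cannot move to the middle camp without first losing cohesion. Rings can therefore be very unequal, whereas a split always moves to the median.

The smallest society with three lasting camps has nine players. Its camps are $\{1,9\}$, $\{2,3,7,8\}$ and $\{4,5,6\}$.

## 6 Discussion

The propositions in this section are proved in Appendix B.

**The role of drift:** Strict improvements do not suffice for segregation, even when pairs can add links as in Jackson and Wolinsky (1996). Let $n=6s$ with $s\ge2$, and cut $N$ into six intervals of size $s$. In the *chain*, two players are allies if they belong to the same interval or to adjacent ones.

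**Proposition 1.** *Let cohesion be linear, let $v_i$ consist only of the quadratic tolerance cost, and let $\beta>\tau$. The chain, with the narrowest intervals that support it, is a Nash equilibrium. If two opponents extend their intervals to become allies, at least one of them is strictly worse off.*

The chain thus survives these static tests however effective cohesion is. By Theorem 1, it does not survive drift.

**Nonlinear cohesion:** Suppose total cohesion is $\sum_{j\in E_i}\psi(\lambda_{ij})$, and define moves accordingly. Ordered networks contain no vetoes, so for them Lemma 1 does not need linearity.

**Proposition 2.** *For every nondecreasing $\psi$, a segregated network can be reached from every ordered network.*

This covers every exponent $\alpha$ in Allmis's model, but it asserts only reachability. We do not know whether all absorbing sets are segregated when $\alpha\ne1$.

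**Speed and selection:** Our bound on $\Gamma$ is very large, and we do not claim that convergence is fast. Nor do we determine the relative probabilities of the outcomes in Theorem 1.

## 7 Conclusion

When benefits are linear in cohesion and cohesion is effective enough, noisy individual adjustment sorts a society on an ideological line into at most three camps. Agents need neither foresight nor coordination, and the initial network is arbitrary. The only lasting division between left and right is at the median. Every other lasting network allies the two extremes.

## Appendix A: Proofs

Shrinking $t_i$ to the hull of $N_i$ is a neutral move, so every profile can be made tight. Twins are allies and have the same total cohesion. For a set $X$ of twins, we write $N_X$, $E_X$ and $\Lambda_X$ for the common values. We call a set of players *undivided* if every player tolerates either all of it or none of it.

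Suppose $X$ is a set of twins who oppose $i$, and $i$ gains exactly the members of $X$ as allies. Her cohesion against each common opponent rises by $|X|$, and she loses $|X|$ disputes worth $|N_i\cap E_X|$ each. Hence

$$
\Delta\Lambda_i=|X|\,\big(|E_i\cap E_X|-|N_i\cap E_X|\big). \tag{A-1}
$$

We start with three auxiliary lemmas.

**Lemma A-1 (nesting).** *In a tight profile, let $K$ and $K'$ be different components, and suppose $k\in K'$ tolerates a member of $K$. Then $k$ tolerates all of $K$, and no member of $K'$ lies in the hull of $K$.*

**Proof.** If $i<j<i'<j'$ with $i\sim i'$ and $j\sim j'$, then $j$ and $i'$ tolerate each other. So alliances in different components cannot cross. It follows that if two allies lie on opposite sides of a member of another component, that whole component lies between them.

By tightness, $k$ has an ally $k'$ such that a member of $K$ lies between $k$ and $k'$. So all of $K$ lies between them, and $k$ tolerates all of $K$. If a member of $K'$ lay in the hull of $K$, two allies in $K$ would lie on opposite sides of her. Then all of $K'$ would lie in the hull of $K$, but $k$ does not. ∎

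**Lemma A-2 (imitation).**

*(i) Let $X$ and $Y$ be disjoint sets of twins, allied with each other, such that $X\cup Y$ is undivided and $\Lambda_X\le\Lambda_Y$. Fix $y\in Y$. The members of $X$ can adopt the interval $t_y$ one after another by moves. At the end, all members of $X\cup Y$ have the allies $N_Y$.*

*(ii) Let $X$ be an undivided set of twins. If one member has a move to an interval containing $X$, the others can follow her to that interval by moves.*

**Proof.** (i) Let $x\in X$ adopt $t_y$, which contains $X\cup Y$. She is tolerated by the same players as $y$, so her allies become $N_Y$. The other members of $X\cup Y$ keep their allies. Their cohesion against an opponent $j$ can change only through the relation between $x$ and $j$.

Player $x$ now opposes every opponent of $y$, so no $\lambda_{yj}$ has fallen. She previously opposed every opponent of $x'\in X\setminus\{x\}$, so no $\lambda_{x'j}$ has risen. As a twin of $y$, she obtains at least the old value $\Lambda_Y\ge\Lambda_X$, so the change is a move. The hypotheses now hold for $X\setminus\{x\}$ and $Y\cup\{x\}$, and we repeat.

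(ii) After her move, the first mover is still allied with the rest of $X$, and $X$ is still undivided. Her total cohesion has not fallen and, as in (i), theirs has not risen. Apply (i) with $Y$ consisting of the first mover. ∎

Write $V(m)=m(n-m)$ for the total cohesion of a member of a camp of size $m$. Note that

$$V(m)-V(m')=(m-m')(n-m-m').$$

**Lemma A-3 (deviations as lotteries).** *Let player $i$ change her interval in a segregated network. Delete $i$ from her camp, and let $n_1,\dots,n_k$ be the sizes of the nonempty camps that remain. Suppose she is now allied with $s_j$ members of camp $j$. Then*

$$
\Lambda_i=\sum_j(n_j-s_j)\Big(1+\sum_{h\ne j}s_h\Big)=\mathbb E\,V\Big(1+\sum_jn_j\xi_j\Big), \tag{A-2}
$$

*where the $\xi_j\in\{0,1\}$ are independent and $\Pr(\xi_j=1)=s_j/n_j$.*

**Proof.** The first equality is the definition of $\Lambda_i$. Both expressions are affine in each $s_j$ separately, and they agree whenever every $s_j$ is $0$ or $n_j$. ∎

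### Proof of Lemma 1

Make the profile tight. List the members of a component $K$ from left to right, and cut this list into maximal runs of twins, called *blocs*. The allies of any member of $K$ form a union of blocs. By tightness and Lemma A-1, every bloc is therefore undivided. Lemma A-1 also shows that outsiders in the hull of $K$ tolerate nobody in $K$.

Number the blocs of $K$ as $1,\dots,m$ from left to right. Let $l(p)$ and $r(p)$ be the first and last blocs that bloc $p$ tolerates. By tightness, both are allied with $p$. We call a pair $(p,p+1)$ a *seam*. At this seam, a bloc $h$ is

- a *right veto* if $l(h)=p+1$ and $p$ tolerates $h$;
- a *left veto* if $r(h)=p$ and $p+1$ tolerates $h$.

We use two operations.

**Merging.** Suppose $p\sim p+1$ and their seam has no veto. Let every bloc $h$ with $l(h)=p+1$ extend its intervals to cover $p$. These moves are neutral, because $p$ does not tolerate $h$. In the same way, let every bloc with $r(h)=p$ extend to cover $p+1$. The union of $p$ and $p+1$ is now undivided. By Lemma A-2(i), the bloc with weakly lower total cohesion can imitate the other, and the union becomes a set of twins.

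**Linking.** Suppose $h$ is a right veto at $(p,p+1)$ and $|E_h\cap E_p|\ge|N_h\cap E_p|$. A member of $h$ who extends her interval to cover $p$ gains exactly the members of $p$ as allies. By (A-1) this is a move, and by Lemma A-2(ii) the rest of $h$ can follow. Left vetoes are treated symmetrically.

Apply these operations in any component for as long as possible, making the profile tight after each. Neither operation creates an alliance between components, and after either one every former bloc is still a set of twins. So every former bloc is contained in a new bloc. In particular, consecutive twins remain twins.

Merging lowers the total number of blocs. Linking does not raise it, and it adds alliances. The procedure therefore stops. We show that every component then has one bloc, and so is a clique.

Suppose instead that some component $K$ has $m\ge2$ blocs. Say that a seam $(p,p+1)$ is of *type R* if it has a right veto, of *type L* if it has a left veto, and a *cut* if $r(p)=p$ and $l(p+1)=p+1$.

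Every seam has at least one of these properties. If $p\sim p+1$, this is because merging is impossible. If $p$ tolerates $p+1$ but not conversely, then $p+1$ is itself a right veto. In the opposite case, $p$ is a left veto. If neither tolerates the other, the seam is a cut.

Let $e^-(p)$ and $e^+(p)$ be the numbers of players in $K$ who oppose bloc $p$ and lie to its left and to its right, respectively. Let $h$ be a right veto at $(p,p+1)$. All allies of $h$ are in $K$ and to the right of $p$. Since linking is impossible,

$$e^+(p)\ge|N_h\cap E_p|>|E_h\cap E_p|\ge e^-(p).$$

Together with the mirror image, this gives

$$
\begin{aligned}
(p,p+1)\text{ of type R}&\ \Longrightarrow\ e^+(p)>e^-(p),\\
(q-1,q)\text{ of type L}&\ \Longrightarrow\ e^-(q)>e^+(q).
\end{aligned} \tag{A-3}
$$

**Step 1: No seam of type R lies strictly to the right of a seam of type L.** Otherwise, take $(q-1,q)$ of type L and $(p,p+1)$ of type R with $q\le p$ and $p-q$ minimal. By (A-3), $q<p$. By minimality, all seams between $q$ and $p$ are cuts, so $r(q)=q$ and $l(p)=p$. Thus $q$ opposes every bloc to its right, and $p$ opposes every bloc to its left. This yields the contradiction

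$$e^-(q)>e^+(q)\ge e^+(p)>e^-(p)\ge e^-(q).$$

For the remaining steps, suppose $(q-1,q)$ is of type L. Then $q$ tolerates an opponent on its left, namely the veto. Let $G(q)$ be the nearest bloc on the left that opposes $q$. Bloc $q$ tolerates $G(q)$, so

$$l(q)\le G(q)\quad\text{and}\quad r(G(q))<q. \tag{A-4}$$

Call $q$ *left-critical* if, in addition, the seam $(G(q),G(q)+1)$ is of type R or a cut.

Symmetrically, if $(p,p+1)$ is of type R, let $H(p)$ be the nearest bloc on the right that opposes $p$. Call $p$ *right-critical* if $(H(p)-1,H(p))$ is of type L or a cut.

**Step 2: A left-critical bloc exists.** Let $u$ be the first bloc with $r(u)=u$. There is one, since $r(m)=m$. As $K$ is connected, $l(u)<u$. By the choice of $u$, bloc $u-1$ tolerates $u$. So $u-1\sim u$, and their seam is not a cut.

A right veto $h$ at this seam would have $l(h)=u$. Then $h\ge u$ and $h\sim u$, which forces $h=u$ and contradicts $l(u)<u$. So the seam is of type L.

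Let $(q-1,q)$ be the first seam of type L. Since $q\le u$, bloc $q-1$ tolerates $q$. By (A-4), $q$ tolerates $q-1$. Hence $G(q)<q-1$. The seam $(G(q),G(q)+1)$ precedes the first seam of type L, so $q$ is left-critical.

**Step 3: If $q$ is left-critical, there is a right-critical $p$ with $e^+(p)>e^-(q)$.** Write $G=G(q)$. We first find a bloc $p$ with

$$G<p<q\quad\text{and}\quad l(p)>G.$$

If $(G,G+1)$ is of type R, its right veto $h$ qualifies, because $l(h)=G+1$ and $h\le r(G)<q$. If it is a cut, then $G+1$ qualifies, because $l(G+1)=G+1$ while $l(q)\le G$. Let $p$ be the last bloc that qualifies.

By the definition of $G$, every bloc strictly between $G$ and $q$ is allied with $q$. In particular, $r(p)\ge q$. By the choice of $p$ and by (A-4), every bloc $h$ with $p<h\le q$ has $l(h)\le G$. So $p$ is allied with all these blocs, and $(p,p+1)$ is not a cut.

Nor is it of type L. A left veto $h$ would have $r(h)=p$, hence $h\sim p$ and $G<l(p)\le h\le p<q$. But then $h\sim q$, contradicting $r(h)=p$. So $(p,p+1)$ is of type R, and $H(p)>q$.

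The seam $(H(p)-1,H(p))$ thus lies strictly to the right of $(q-1,q)$. By Step 1 it is not of type R, so $p$ is right-critical. Finally, $p$ opposes all of the blocs $1,\dots,G$, and these contain every player counted by $e^-(q)$. By (A-3),

$$e^+(p)>e^-(p)\ge e^-(q).$$

**Step 4: Conclusion.** The statement of Step 1 is unchanged when the line is reflected. So the mirror image of Step 3 holds as well: each right-critical $p$ yields a left-critical $q'$ with $e^-(q')>e^+(p)$. By Step 2, we can choose a left-critical $q$ with $e^-(q)$ maximal. Step 3 and its mirror image give a left-critical $q'$ with $e^-(q')>e^-(q)$, a contradiction. ∎

### Proof of Lemma 2

Make the profile tight, so that each player tolerates the hull of her camp. By Lemma A-1, two such hulls are disjoint or nested, and an inner hull contains no member of an outer camp.

We assign a *partner* to each camp $B$ whose hull is not $N$. If the hull of $B$ lies inside other hulls, its partner is the camp with the smallest of them. Otherwise, its partner is a camp whose hull is also maximal and is adjacent to that of $B$.

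Suppose $B$ has partner $A$ and $b\le n-a-b$. In the nested case, $A$ already tolerates $B$. In the adjacent case, let the members of $A$ extend their intervals over the hull of $B$. This is neutral, because nobody in that hull tolerates them.

In both cases, the players in the hull of $A\cup B$ who tolerate $B$ are exactly the members of $A\cup B$. A member of $B$ who adopts this hull gains

$$V(a+b)-V(b)=a(n-a-2b)\ge0.$$

By Lemma A-2(ii) the others can follow, and the two camps merge. Make the profile tight and repeat until no such merger is possible.

Now every camp with a partner outnumbers all players outside itself and its partner. So at most two camps have partners: among three such camps, the smallest would have to be strictly larger than one of the other two.

If no camp has hull $N$, there are exactly two camps with disjoint hulls, which is a split. Otherwise, let $A$ be the camp with hull $N$. With no other camp, the network is complete. With one other camp, it is two rings.

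With two other camps $B$ and $Z$, where $z\le b$, the partner of $Z$ must be $B$, since otherwise $z>b$. So $Z$ is nested in $B$, and the partner of $B$ is $A$. The network is three rings, and the conditions on $B$ and $Z$ read $b>z$ and $z>a$. ∎

### Proof of Theorem 1

**Step 1: Splits lead to the median.** Take the tight profile of a split whose camps have sizes $a>b$, and suppose the left camp is the larger. The right camp can neutrally extend its intervals to cover player $a$. She can then adopt $[a,n]$, which changes her total cohesion by $V(b+1)-V(a)=a-b-1\ge0$. So a median split can be reached from every split. For odd $n$, each median split can be reached from the other.

**Step 2: The set in (i) is absorbing.** In a median split, both camps have at least two members, and every player obtains the maximum of $V$ over the integers. After a move, every outcome of the lottery (A-2) must therefore attain this maximum.

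Since $n\ge4$, neither $V(1)$ nor $V(n)$ does. So $(\xi_1,\xi_2)$ is never $(0,0)$ or $(1,1)$, and by independence it is deterministic. Either the mover keeps her allies, or she joins the other camp and its new size maximizes $V$. In the second case her former allies still tolerate her, so her new interval excludes them all. She must be next to the boundary, and the result is again a median split.

Thus no move leaves the set. Any profile can be reached from the tight profile of the same network by widening one interval at a time. With Step 1, all profiles in the set can be reached from each other, so it is minimal.

**Step 3: At the profiles in (ii) and (iii), every change of interval strictly lowers the player's total cohesion.** The endpoints of a player's interval are her allies, and everyone outside her interval tolerates her. So every change of interval changes her allies. We consider each camp in turn.

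**Case 1:** She belongs to $A$. Only members of $A$ tolerate her, so a change gives a lottery over $V(a)$ and $V(1)$ with positive weight on $V(1)$. Moreover, $V(a)-V(1)=(a-1)(n-a-1)>0$.

**Case 2:** She belongs to $B$ in two rings. If she is allied with all of $A$, she is allied with everyone and obtains zero. Otherwise, her numbers of other allies $(s_A,s_B)$ lie in $[0,a-1]\times[0,b-1]$. By (A-2), her total cohesion is affine in each coordinate. It equals $ab$ at the current corner $(0,b-1)$. At the other corners it equals $b$, $a+b-1$ and $ab-a+1$. All three are below $ab$, since $a,b\ge2$.

**Case 3:** She belongs to $B$ in three rings. The center does not tolerate her. A change gives a lottery over $V(b)$, $V(a+b)=V(z)$, $V(a+1)$ and $V(1)$, with weight less than one on $V(b)$. Each $m\in\{z,a+1,1\}$ satisfies $m\le z<b$ and $m+b<n$, so $V(m)<V(b)$.

**Case 4:** She belongs to $Z$, where she obtains $V(z)=z(a+b)$. By (A-2), her total cohesion varies affinely as one endpoint of her interval moves through one of $A_L,B_L,B_R,A_R$.

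Suppose first that her new interval contains $Z$. Her total cohesion is a convex combination of its values at intervals containing $Z$ that are unions of the five parts. The weight on $Z$ itself is less than one. Each other such interval gives less than $V(z)$:

- Adding only members of $B$ gives a lottery over $V(z)$ and $V(z+b)=V(a)<V(z)$, with positive weight on the latter.
- Adding all of $B$ and some of $A$ gives a lottery over $V(a)$ and $0$.
- Adding $A_L\cup B_L$ gives $F_1<V(z)$, and symmetrically on the right.

Suppose next that her new interval omits an end of $Z$, say the right end. Then she has no allies to the right of $Z$. Formula (A-2) is also affine in the number of her allies in $Z$. So her total cohesion is a convex combination of six values. These correspond to keeping all or none of the rest of $Z$, and adding nobody, $B_L$, or $A_L\cup B_L$.

Keeping all and adding nobody gives $V(z)$ and has weight less than one. The other two ways of keeping all were treated above. Keeping none gives $V(1)$, $F_2$ or $F_3$, each of which is below $V(z)$.

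**Step 4: There are no other absorbing sets.** Let $\mathcal A$ be absorbing. By Steps 2 and 3, it suffices to show that $\mathcal A$ contains a listed profile.

Suppose first that $\mathcal A$ contains a segregated network with at most two camps. A split is covered by Step 1, and two rings with $b\ge2$ are listed. In the complete network, player 1 gains by tolerating only herself, which gives a split.

In the tight profile of two rings with $b=1$, player 1 can also tolerate only herself, because $V(1)=V(n-1)$. For the same reason, the single member of $B$ can then adopt $[2,n]$. This gives a split as well.

Now suppose $\mathcal A$ contains no segregated network with at most two camps. Call a pair $(i,i+1)$ of players who are not twins a *break*. From any profile in $\mathcal A$, Lemmas 1 and 2 lead to three rings with $b>z>a$, and every break of these rings was a break at the start. Three rings have four breaks. Hence:

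$(\ast)$ Every profile in $\mathcal A$ has at least four breaks. If it has exactly four, then $\mathcal A$ contains three rings with the same breaks and with $b>z>a$.

Among the three-ring networks in $\mathcal A$ with $b>z>a$, choose one with $z$ minimal, and take its tight profile. We claim that the center holds. If not, by symmetry we may assume that (2) fails.

**Case 1:** $F_1\ge V(z)$. A member of $Z$ can move to $A_L\cup B_L\cup Z$, and the others can follow by Lemma A-2(ii). Now $B_L$ and $Z$ are allied sets of twins, and everybody tolerates their union. By Lemma A-2(i), one can imitate the other. Afterwards each of $A_L$, $B_L\cup Z$, $B_R$ and $A_R$ is a set of twins. There are at most three breaks, contradicting $(\ast)$.

**Case 2:** $F_2\ge V(z)$ or $F_3\ge V(z)$. The leftmost member $i$ of $Z$ can move to $B_L\cup\{i\}$ or to $A_L\cup B_L\cup\{i\}$. The other centrists can then neutrally shrink their intervals to $Z\setminus\{i\}$. Now $i$ is allied with $B_L$, and $B_L\cup\{i\}$ is undivided. By Lemma A-2(i), it can be made a set of twins.

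Afterwards each of $A_L$, $B_L\cup\{i\}$, $Z\setminus\{i\}$, $B_R$ and $A_R$ is a set of twins. Applying $(\ast)$ gives a three-ring network of the required kind with center $Z\setminus\{i\}$. This contradicts the minimality of $z$.

So the center holds, and $\mathcal A$ contains a profile listed in (iii). ∎

### Proof of Theorem 2

There are finitely many profiles, so an absorbing set can be reached from each of them. By Theorem 1, there is $T$, depending only on $n$, such that $\mathcal S$ can be reached from every profile in $T$ moves. Shorter paths are padded with moves in which a player keeps her interval.

A move changes the mover's utility by at least $-D$. So in any period, any given move is carried out with probability at least $p=\rho\,\pi(-D)>0$. A change that is not a move lowers the integer $\Lambda_i$ by at least one. It is adopted with probability at most $\varepsilon=\pi(D-\beta)$.

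Whatever the history, the profile $T$ periods later is thus in $\mathcal S$ with probability at least $p^T$. If the current profile is in $\mathcal S$, the process leaves $\mathcal S$ within $T$ periods with probability at most $T\varepsilon$. Writing $y_k=\Pr(t^k\notin\mathcal S)$, we obtain

$$y_{k+T}\le(1-p^T)\,y_k+T\varepsilon.$$

Hence $\limsup_k y_k\le Tp^{-T}\varepsilon$, and we can take $\Gamma=Tp^{-T}$.

If $\varepsilon=0$, only moves occur, so an absorbing set is never left. The probability that none has been entered by period $kT$ is at most $(1-p^T)^k$, which tends to zero. ∎

### Proof of Corollary 1

Part (i) is immediate from Theorem 1. For (ii), Step 3 of its proof shows that any such change lowers $\Lambda_i$ by at least one. It therefore lowers $u_i$ by at least $\beta-D>0$.

For (iii), symmetry gives

$$F_1=\frac{z(a+b)+ab}{2},\qquad F_2=a+z-1+\frac{(a+z)b}{2},\qquad F_3=F_1+z-1.$$

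Since $2\le a<z$, we have $2(z-1)+ab<za+zb$, so $F_1<F_3<z(a+b)$. Also $a+z-1<az$ and $(a+z)/2<z$, so $F_2<z(a+b)$. ∎

## Appendix B: Extensions

### Proof of Proposition 1

In the chain, players tolerate only their allies. A single player therefore cannot gain allies, and two opponents who extend their intervals can create only the alliance between themselves.

Two allies $i$ and $j$ have at least $2s$ common opponents, and $|N_i\cap E_j|\le s$. If $i$ drops $j$, her total cohesion falls by

$$|E_i\cap E_j|-|N_i\cap E_j|-1\ge s-1\ge1.$$

The last term on the left counts $i$ herself in the new dispute. This loss does not shrink if she has already dropped other allies. Dropping any set of allies thus costs at least $\beta$ and saves at most $\tau$. Keeping the same allies with a wider interval only adds cost. So the chain is a Nash equilibrium.

For two opponents, $N_i\cup N_j$ covers at least four of the six intervals, and $N_i\cap N_j$ covers at most one. So they have at most $2s$ common opponents, and for one of them, say $i$, we have $|N_i\cap E_j|\ge2s$. By (A-1), the alliance does not raise her total cohesion. It strictly raises her cost of tolerance. ∎

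### Proof of Proposition 2

The proof of Lemma A-2 compares the terms $\lambda_{ij}$ one by one, so it holds for every nondecreasing $\psi$. The merging operation in the proof of Lemma 1 therefore remains available.

Take the tight profile of an ordered network. If $i$ tolerates $j>i$, then $l_j\le l_{r_i}\le i$. The case $j<i$ is symmetric, so all tolerance is mutual and there are no vetoes. It also follows that

$$i<j<k\ \text{ and }\ i\sim k\quad\Longrightarrow\quad i\sim j\ \text{ and }\ j\sim k. \tag{B-1}$$

Conversely, (B-1) implies that the network is ordered.

By (B-1), components are intervals, and neighboring blocs of a component are allied. So if some component is not a clique, two of its blocs can be merged. The new network is obtained by deleting one bloc and inserting the same number of twins next to the other. Both steps preserve (B-1).

The network thus stays ordered while the number of blocs falls. After finitely many mergers it is segregated. ∎
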